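\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\toD}{\longrightarrow_{\mathcal D}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Poisson limits for empirical point processes\\ under information bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an i.i.d.\ sample, the empirical point processes obtained by magnifying
neighbourhoods of several points converge to independent Poisson processes. We
replace independence by stationarity and a bound on the mutual information
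$I_k$ between an observation and its $k$ predecessors. No mixing condition is
imposed. Suppose that the marginal law has a density. If $I_k$ is bounded and
the sequence is ergodic, the i.i.d.\ limit persists at almost all points. If
only $I_k=o(\log k)$, two results hold along a set of sample sizes of
logarithmic density one. First, the Poisson limit at fixed centres holds, in
measure with respect to the centres, exactly when histograms with many points
per cell are consistent. Second, with no further assumption, the processes
centred at randomly chosen sample points and scaled by the nearest-neighbour
distance have the same joint limit as for i.i.d.\ data. Counterexamples show
that neither growth condition on $I_k$ can be relaxed. The results are applied
to nearest-neighbour statistics.
\end{abstract}

\noindent{\bf Keywords:} point processes; local empirical processes; mutual
information; compensators; return times; nearest neighbours

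\noindent{\bf Running title:} Poisson limits and information

\section{Introduction}

Many statistical procedures use only the few observations that lie closest to
a given location. Their distribution theory rests on the fact that a large
sample, seen at the scale of its own spacings, looks like a Poisson process.
For time series this need not be so: the orbit of a rotation of the circle has
at most three distinct spacings. This paper asks how predictable a stationary
sequence must be before the Poisson picture can fail.

For random vectors $Y_1,\ldots,Y_n$ in $\R^d$ with common density $f$, the
scaled empirical point process at $u$ is
\begin{equation}\label{Nu}
N^{(n)}_u=\sum_{i=1}^n\delta_{n^{1/d}(Y_i-u)} .
\end{equation}
Dabrowski, Ivanoff and Kulik (2006, Theorem 3.4) showed that for i.i.d.\ data
such processes, taken at distinct points, converge jointly to independent
Poisson processes. They allow more general scalings, adapted to orthant-wise
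regular variation of the distribution. Total variation versions of the i.i.d.\
theory can be found in Reiss (1993), and laws of large numbers for the
configurations around the sample points themselves in Penrose and Yukich
(2003).

For dependent data one usually combines a mixing condition with an
anti-clustering condition; see Leadbetter, Lindgren and Rootz\'en (1983) and
Balan and Louhichi (2009). Recent work on nearest-neighbour distances also
relies on mixing rates (Gao, Hou and Lin, 2026). Classical mixing is avoided in
the compensator criteria of Durrett and Resnick (1978) and Brown (1983), and in
the criteria for dynamical systems of P\`ene and Saussol (2020) and
Zweim\"uller (2022). Those criteria, however, have to be verified for the
shrinking sets under study.

Our aim is to obtain Poisson limits from one global quantity, the mutual
information
$$I_k=I(Y_0;\,Y_{-1},\ldots,Y_{-k}),$$
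which vanishes for i.i.d.\ data. There are two regimes.

When $I_k$ is bounded and the sequence is ergodic, the processes (\ref{Nu}) at
distinct points outside a single null set converge to independent Poisson
processes. This is part of Theorem~\ref{fixedA}, which also treats singular
marginals, general scalings and non-ergodic sequences, and which contains the
theorem of Dabrowski, Ivanoff and Kulik as its i.i.d.\ case. Its proof combines
standard tools.

The main results concern the second regime, $I_k=o(\log k)$. We need this bound
only for a quantized version of $I_k$, and so we cover even some sequences in
which $Y_0$ is a function of its past. Here the marginal is assumed to have a
density, and the limits are taken along a set of sample sizes of logarithmic
density one. Theorem~\ref{fixedB} shows that the joint Poisson limit for
(\ref{Nu}) holds, in measure with respect to the centres, if and only if
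histograms with many points per cell are consistent. Pairwise independence, for
instance, is then enough. Theorem~\ref{sample} removes this last condition by
centring at sample points and letting the data choose the scale. The limit is
always the one for i.i.d.\ data, and not even ergodicity is required. We know
of no earlier Poisson limit theorem under a hypothesis of this kind.

Both regimes are sharp (Theorem~\ref{sharp}). Exceptional sample sizes can
occur as soon as $I_k$ is allowed to diverge, however slowly. They can have
positive logarithmic density when $I_k$ is allowed to grow like $\eps\log k$,
for any $\eps>0$.

Two ideas are borrowed. Spreading a total amount of entropy over many scales is
the device behind the local entropy averages of Hochman and Shmerkin (2012) and
the entropy decrement argument of Tao (2016). The use of entropy to show that
successive visits to a small set are nearly independent appears, for long words
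in a finite alphabet, in Downarowicz and Lacroix (2011). These ideas give
information about most \emph{spatial scales}. The additional step in
Theorem~\ref{sample} is to pass to most \emph{sample sizes}, although the scale
that belongs to a given sample size is random. We do this by comparing entropy
with Kac's formula at each scale, in the spirit of the return time theorem of
Ornstein and Weiss (1993).

Section 2 introduces the information conditions and two tools. Section 3 treats
fixed centres, then centres at sample points, and then the counterexamples.
Section 4 gives consequences for nearest-neighbour statistics.

\section{Notation and background: Point processes, compensators and information}

Throughout, $\{Y_i:i\in\mathbb Z\}$ is a strictly stationary sequence in $\R^d$
with marginal law $F$. We put $\F_i=\sigma(Y_l:l\le i)$ and write $\mathcal I$
for the invariant $\sigma$-field. Point measures carry the vague topology, so
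that convergence in distribution, $\toD$, is equivalent to convergence of
Laplace functionals (Resnick, 1987, Proposition 3.19). Lebesgue measure is
written $|\cdot|$, and $\|\cdot\|_1$ is the norm of $L^1(\R^d)$.

A set $\mathcal S$ of positive integers has \emph{logarithmic density} $\delta$
if $\sum_{n\in\mathcal S,\,n\le N}n^{-1}=(\delta+o(1))\log N$. A bounded
non-negative sequence with Ces\`aro (logarithmic) mean zero tends to zero along
a set of natural (logarithmic) density one. Countably many such sequences can
be handled by a single set, by applying this fact to a weighted sum.

Our first tool is a form of the compensator bound of Brown (1983).

\begin{lem}\label{comp}
Let $\xi_1,\ldots,\xi_n$ take values in $[0,1]$ and be adapted to a filtration
$(\mathcal H_i)$. Put $\pi_i=\E[\xi_i|\mathcal H_{i-1}]$. For every
$\mathcal H_0$-measurable $A\ge0$,
$$\Big|\E\prod_{i=1}^n(1-\xi_i)-\E e^{-A}\Big|\le
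\E\Big|\sum_{i=1}^n\pi_i-A\Big|+\sum_{i=1}^n\E\pi_i^2 .$$
\end{lem}

\pf Let $A_i=\pi_1+\cdots+\pi_i$ and
$V_i=e^{-(A-A_i)^+}\prod_{l\le i}(1-\xi_l)$, and put
$\pi_i'=(A-A_{i-1})^+-(A-A_i)^+\in[0,\pi_i]$. Then
$$|\E[V_i-V_{i-1}|\mathcal H_{i-1}]|\le|1-\pi_i-e^{-\pi_i'}|
\le\pi_i-\pi_i'+\pi_i^2 .$$
We have $\sum_i(\pi_i-\pi_i')=(A_n-A)^+$ and $V_0=e^{-A}$, while $V_n$ differs
from $\prod_i(1-\xi_i)$ by at most $(A-A_n)^+$. Summing gives the result. \eop

We use the standard properties of mutual information (Gray, 2011), with natural
logarithms. The first of our two conditions is the following.

\medskip\noindent{\bf (A)} There is a jointly measurable random function $g$
such that $\PP(Y_0\in dy|\F_{-1})=g(y)F(dy)$ almost surely.
\medskip

\noindent
It holds whenever $\sup_kI_k<\infty$. Indeed, the densities of the joint law of
$(Y_{-k},\ldots,Y_{-1})$ and $Y_0$ with respect to the product law then form a
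martingale that is bounded in $L\log L$, and its limit is $g$.

For $j\ge0$ let $Q_j(y)$ be the half-open dyadic cube of side $2^{-j}$ that
contains $y$. We call $j$ its \emph{level}. Define
$$\mathcal P_J=\sigma\big(Q_J(Y_{-l}):1\le l\le2^{dJ}\big),\qquad
I_J^*=I\big(Q_J(Y_0);\,\mathcal P_J\,\big|\,Q_0(Y_0)\big).$$
Every stationary sequence satisfies $I^*_J\le dJ\log2$. Our second condition is

\medskip\noindent{\bf (B)} $I_J^*=o(J)$ as $J\to\infty$.
\medskip

\noindent
Since $I_J^*\le I_{2^{dJ}}$, it holds whenever $I_k=o(\log k)$.

The second tool says that, at most levels, the past does not help to locate
$Y_0$ within its cube. For a $\sigma$-field $\mathcal G$ put
$p_j[\mathcal G](y)=2^{dj}\PP(Y_0\in Q_j(y)|\mathcal G)$, and let
$$\Delta_j(D)=\E\big\|p_{j+D}[\mathcal P_{j+D}]-p_j[\mathcal P_{j+D}]\big\|_1
\le2 .$$
By Jensen's inequality this expectation can only increase if the $\sigma$-field
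is enlarged. Put also $f_j(y)=2^{dj}F(Q_j(y))$. If $F$ has density $f$, then
$f_j\to f$ almost everywhere and in $L^1$.

\begin{lem}\label{flat}
Let $F$ have a density and fix $D\ge1$. Under {\rm(A)}, $\Delta_j(D)\to0$.
Under {\rm(B)}, $J^{-1}\sum_{j<J}\Delta_j(D)\to0$.
\end{lem}

\pf Under (A), enlarge the $\sigma$-field to $\F_{-1}$. Almost surely
$p_j[\F_{-1}]\to gf$ in $L^1$, and bounded convergence applies.

Under (B), let $j\le J-D$, enlarge the $\sigma$-field to $\mathcal P_J$, and
write $p_j=p_j[\mathcal P_J]$. The numbers
$\gamma_j=I(Q_j(Y_0);\mathcal P_J|Q_0(Y_0))$, $0\le j\le J$, increase from $0$
to $I_J^*$. The function $\tilde p=p_jf_{j+D}/f_j$, with $0/0=0$, is a random
probability density, and the chain rule gives
$$\gamma_{j+D}-\gamma_j=\E\int p_{j+D}\log(p_{j+D}/\tilde p).$$
Moreover $\E\|\tilde p-p_j\|_1=\|f_{j+D}-f_j\|_1$. By Pinsker's inequality,
$$\Delta_j(D)\le\sqrt{2(\gamma_{j+D}-\gamma_j)}+\|f_{j+D}-f_j\|_1 .$$
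Since $\sum_{j\le J-D}(\gamma_{j+D}-\gamma_j)\le DI_J^*$, the Cauchy--Schwarz
inequality bounds the Ces\`aro mean by $(2DI_J^*/J)^{1/2}+o(1)$. \eop

\begin{ex}{\rm
Suppose that $Y_0$ has a conditional Lebesgue density $p$ given some
$\sigma$-field containing $\F_{-1}$. Then (A) holds with $f=\E p$ and
$g=\E[p|\F_{-1}]/f$. This covers every convergent real linear process
$\sum_{k\ge0}c_k\eps_{i-k}$ with $c_0\ne0$ and absolutely continuous i.i.d.\
innovations, however long its memory. It also covers an arbitrary stationary
signal observed with independent, absolutely continuous i.i.d.\ additive noise.}
\end{ex}

\begin{ex}{\rm
Suppose that $Q_0(Y_0)$ has finite entropy, and let $h_J$ be the entropy rate
of $\{Q_J(Y_i)\}$. Then $I_J^*\le dJ\log2-h_J+O(1)$. Hence (B) holds if the
information dimension rate $\lim_J h_J/(J\log2)$ equals $d$. By Geiger and Koch
(2019), this is so for real Gaussian sequences whose spectral density is
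positive almost everywhere. If the logarithm of the spectral density is not
integrable, then $Y_0$ is a function of its past, so that (B) holds and (A)
fails.}
\end{ex}

\section{Poisson limits for stationary sequences}

\subsection{Limits at fixed points}

Let $u_1,\ldots,u_m$ be distinct points and let $S_{n,r}:\R^d\to\R^d$ be
measurable maps. The only condition on the marginal law is

\medskip\noindent{\bf (R)} For each $r\le m$, the measures
$nF\circ S_{n,r}^{-1}$ converge vaguely to a Radon measure $\Lambda_r$, and for
every compact $B$ the sets $S_{n,r}^{-1}(B)$ are eventually contained in any
given neighbourhood of $u_r$.
\medskip

\noindent
We write $N^{(n)}(r)=\sum_{i=1}^n\delta_{S_{n,r}(Y_i)}$. In Dabrowski, Ivanoff
and Kulik (2006), $S_{n,r}(y)=(y-u_r)/a_{k,n}$ on the $k$th orthant at $u_r$,
and (R) is supplied by their regular variation hypothesis.

\begin{thm}\label{fixedA}
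Assume {\rm(A)}.

{\rm(i)} Let {\rm(R)} hold. Suppose that there are $\F_{-1}$-measurable
variables $G_r\ge0$ of mean one such that, for every compact $B$,
\begin{equation}\label{leb}
n\int_{S_{n,r}^{-1}(B)}\E|g(y)-G_r|\,F(dy)\to0,\qquad r=1,\ldots,m .
\end{equation}
Then
$\langle N^{(n)}(1),\ldots,N^{(n)}(m)\rangle\toD\langle N(1),\ldots,N(m)\rangle$,
where, given $\mathcal I$, the $N(r)$ are independent Poisson processes with
mean measures $\E[G_r|\mathcal I]\Lambda_r$. If the sequence is ergodic, they
are independent Poisson processes with mean measures $\Lambda_r$.

{\rm(ii)} There is a set $\Gamma$ with $F(\Gamma)=1$ such that {\rm(R)} implies
(\ref{leb}), with $G_r=g(u_r)$, whenever all $u_r\in\Gamma$ and
$S_{n,r}(y)=(y-u_r)/a_{n,r}$. If $F$ has a density $f$, then $\Gamma$ can be
chosen so that $f>0$ on $\Gamma$ and {\rm(R)} holds there with
$a_{n,r}=n^{-1/d}$ and $\Lambda_r(dx)=f(u_r)dx$.
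\end{thm}

For i.i.d.\ data $g\equiv1$, so (\ref{leb}) holds at every point and we recover
Theorem 3.4 of Dabrowski, Ivanoff and Kulik. (When the mean measures are
absolutely continuous, no two limit points share a coordinate, and vague
convergence yields the Skorokhod convergence used there.) The idea of applying
the ergodic theorem to conditional densities is familiar from density
estimation; see Gy\"orfi (1981).

\medskip
\pf (i) Let $\phi_1,\ldots,\phi_m\ge0$ be continuous with compact support, and
put $c_r=\int(1-e^{-\phi_r})d\Lambda_r$. For large $n$ the functions
$\phi_r\circ S_{n,r}$ have disjoint supports. The joint Laplace functional is
then $\E\prod_{i=1}^n(1-\xi_i)$, where
$\xi_i=\sum_r(1-e^{-\phi_r(S_{n,r}(Y_i))})$. Let $\pi_i=\E[\xi_i|\F_{i-1}]$. By
(R) and (\ref{leb}), $n\pi_0\to G:=\sum_rc_rG_r$ in $L^1(\PP)$. Stationarity
and the mean ergodic theorem give
$\sum_{i=1}^n\pi_i\to A:=\E[G|\mathcal I]$ in $L^1(\PP)$. The variable $A$ is
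also the limit of the backward averages of $G$, and so has an
$\F_0$-measurable version. Finally,
$$n\E\pi_0^2\le\E|n\pi_0-G|+\E[G\pi_0]\to0 .$$
By Lemma~\ref{comp} the Laplace functional tends to $\E e^{-A}$, as required.

(ii) Apply the Lebesgue--Besicovitch differentiation theorem for $F$ to the
functions $y\mapsto\E|g(y)-G|$, where $G$ runs through a countable dense subset
of $L^1(\F_{-1})$. It follows that for $F$-almost every $u$ the $F$-average of
$\E|g(y)-g(u)|$ over balls centred at $u$ tends to zero with the radius. Also
$\E g(u)=1$ for $F$-almost every $u$. Under (R), the set $S_{n,r}^{-1}(B)$ lies
in a shrinking ball about $u_r$ of mass $O(1/n)$, which gives (\ref{leb}). For
the last assertion, intersect $\Gamma$ with the set of Lebesgue points of $f$
at which $f>0$. \eop

We turn to condition (B). Let $F$ have density $f$, put
$j(n)=\lfloor d^{-1}\log_2n\rfloor$, and consider the histogram
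$$\widehat f_{n,D}(y)=\frac{2^{d(j(n)-D)}}{n}\,
\#\{1\le i\le n:Y_i\in Q_{j(n)-D}(y)\},$$
whose cells have volume of order $2^{dD}/n$. For an infinite set $\mathcal N$
of sample sizes we compare two statements.

\medskip\noindent{\bf (H)}
$\displaystyle\lim_{D\to\infty}\ \limsup_{n\in\mathcal N}\
\E\|\widehat f_{n,D}-f\|_1=0$.

\medskip\noindent{\bf (P)} For every $m$, the Prokhorov distance between the
law of $\langle N^{(n)}_{u_1},\ldots,N^{(n)}_{u_m}\rangle$ and that of
independent homogeneous Poisson processes with intensities
$f(u_1),\ldots,f(u_m)$ tends to zero along $\mathcal N$, in Lebesgue measure on
bounded sets of $(u_1,\ldots,u_m)$.

\begin{thm}\label{fixedB}
Let $F$ have a density and assume {\rm(B)}. There is a set $\mathcal S$ of
logarithmic density one such that {\rm(P)} and {\rm(H)} are equivalent for every
infinite $\mathcal N\subset\mathcal S$. In particular, {\rm(P)} holds along
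$\mathcal S$ if the $Y_i$ are pairwise independent.
\end{thm}

\pf By Lemma~\ref{flat} there is a set $\mathcal J$ of natural density one
along which $\Delta_{j-D}(2D)\to0$ for every $D$. Then
$\mathcal S=\{n:j(n)\in\mathcal J\}$ has logarithmic density one. Write
$j=j(n)$. We call a quantity \emph{negligible} if its upper limit along
$\mathcal N$ tends to zero as $D\to\infty$.

Assume (H). Let $\mathcal H_i=\sigma(Q_{j+D}(Y_l):1\le l\le i)$ and
$$p_i^\pm(y)=2^{d(j\pm D)}\PP(Y_i\in Q_{j\pm D}(y)|\mathcal H_{i-1}),\qquad
\bar p^{\,\pm}=\frac1n\sum_{i=1}^np_i^\pm .$$
Since $n\le2^{d(j+D)}$, stationarity and Jensen's inequality give
\begin{equation}\label{pm}
\E\|p_i^+-p_i^-\|_1\le\Delta_{j-D}(2D),\qquad 1\le i\le n .
\end{equation}
The difference $\widehat f_{n,D}(y)-\bar p^{\,-}(y)$ is a sum of martingale
differences, and its second moment is at most $2^{-dD}f_{j-D}(y)$. Hence
\begin{equation}\label{mart}
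\E\|\widehat f_{n,D}-\bar p^{\,-}\|_1\le
\int\min\big\{2f_{j-D},(2^{-dD}f_{j-D})^{1/2}\big\}.
\end{equation}
As $n\to\infty$ the right side converges to the same integral with $f$ in place
of $f_{j-D}$, so it is negligible. By (\ref{pm}), (\ref{mart}) and (H), the
quantity $\E\|\bar p^{\,+}-f\|_1$ is negligible.

Take continuous $\phi_r\ge0$ with compact support, and set
$$\psi_r=1-e^{-\phi_r},\qquad \xi(y)=\sum_{r=1}^m\psi_r(n^{1/d}(y-u_r)),\qquad
A=\sum_{r=1}^mf(u_r)\int\psi_r .$$
Fix a bounded cube $U$. Let $V_n\subset U^m$ be the set of
${\bf u}=(u_1,\ldots,u_m)$ for which the summands of $\xi$ have disjoint
supports. Then $|U^m\setminus V_n|\to0$, and on $V_n$ the joint Laplace
functional is $\E\prod_i(1-\xi(Y_i))$. By Fubini's theorem,
\begin{equation}\label{fub}
\int_{V_n}\Big(n\int\xi(y)|v(y)|\,dy\Big)d{\bf u}\le c\|v\|_1,
\qquad v\in L^1(\R^d).
\end{equation}
Here and below $c$ denotes constants that do not depend on $n$ or $D$.

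Let $\tilde\xi$ be obtained by averaging $\xi$ over the cubes of level $j+D$.
By uniform continuity,
$|\xi-\tilde\xi|(y)\le\omega_D\sum_r\ind\{n^{1/d}|y-u_r|\le c\}$ with
$\omega_D\to0$. Replacing $\xi$ by $\tilde\xi$ changes the Laplace functional
by at most $n\int|\xi-\tilde\xi|f$, whose integral over $V_n$ is at most
$c\,\omega_D$.

Apply Lemma~\ref{comp} to the variables $\tilde\xi(Y_i)$, for which
$\pi_i=\int\xi p_i^+$. By (\ref{fub}) and the $L^1$ convergence of approximate
identities,
$$\int_{V_n}\E\Big|\sum_i\pi_i-A\Big|\,d{\bf u}\le
c\,\E\|\bar p^{\,+}-f\|_1+o(1).$$
Since $\pi_i\le1$, $p_i^-\le2^{d(j-D)}$ and $\int\xi\le c/n$, we also have
$\pi_i^2\le\int\xi|p_i^+-p_i^-|+c2^{-dD}\pi_i$. Therefore
$$\int_{V_n}\sum_i\E\pi_i^2\,d{\bf u}\le c\Delta_{j-D}(2D)+c2^{-dD}.$$
All these bounds are negligible, so the Laplace functional converges to
$e^{-A}$ in $L^1(U^m)$. Taking a countable convergence-determining family of
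test functions, we see that every subsequence of $\mathcal N$ has a further
subsequence along which the laws converge for almost every ${\bf u}$. This is
(P).

Conversely, assume (P) and fix $D$. Choose a subsequence that attains the upper
limit in (H) and along which $N_u^{(n)}$ has its Poisson limit for almost every
$u$. We have $\widehat f_{n,D}(u)=N_u^{(n)}(B_n)/|B_n|$, where $B_n$ is a cube
containing the origin with volume between $2^{dD}$ and $2^{d(D+1)}$. Along any
further subsequence on which these cubes converge, the count has a Poisson
limit. Consequently
$$\limsup_n\E(f(u)-\widehat f_{n,D}(u))^+\le
\min\{f(u),(2^{-dD}f(u))^{1/2}\}.$$
As $\|\widehat f_{n,D}-f\|_1=2\int(f-\widehat f_{n,D})^+$, (H) follows by
dominated convergence.

Finally, under pairwise independence the variance of $\widehat f_{n,D}(y)$ is
at most $2^{-dD}f_{j-D}(y)$. The right side of (\ref{mart}) then bounds
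$\E\|\widehat f_{n,D}-f_{j-D}\|_1$, which gives (H). \eop

\subsection{Limits at sample points}

Under (B) alone, the sample may stay away from any given point
(Remark~\ref{exch}). We therefore move the centres to the observations. Let
$R_{i,1}\le R_{i,2}\le\cdots$ be the distances from $Y_i$ to the other members
of $Y_1,\ldots,Y_n$, and define
$$\widehat N_i^{(n)}=\sum_{1\le l\le n,\ l\ne i}\delta_{(Y_l-Y_i)/R_{i,1}},$$
with $\widehat N_i^{(n)}=0$ if $R_{i,1}=0$. Let $\widehat N$ be a homogeneous
Poisson process on $\R^d$, rescaled so that its point nearest to the origin has
norm one. Its law does not depend on the intensity. Let $\tau_1,\ldots,\tau_m$
be independent and uniform on $\{1,\ldots,n\}$, and independent of the data.

\begin{thm}\label{sample}
Let $F$ have a density and assume {\rm(B)}. There is a set $\mathcal S$ of
logarithmic density one along which the empirical law of
$\widehat N_1^{(n)},\ldots,\widehat N_n^{(n)}$ converges weakly, in
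probability, to the law of $\widehat N$. Along $\mathcal S$, for every $m$,
$$\langle\widehat N^{(n)}_{\tau_1},\ldots,\widehat N^{(n)}_{\tau_m}\rangle\toD
\langle\widehat N(1),\ldots,\widehat N(m)\rangle ,$$
where the $\widehat N(r)$ are independent copies of $\widehat N$. If {\rm(A)}
is assumed in place of {\rm(B)}, both statements hold along all integers.
\end{thm}

We prepare the proof with two lemmas. Fix $K\ge1$. Let $Z_i$ list the $K$
points of $\widehat N_i^{(n)}$ nearest to the origin, in order of increasing
norm. Ties are broken by index, and $Z_i=0$ if there are fewer than $K$ points.
Define $Z$ in the same way from $\widehat N$. Fix $\eps\in(0,1)$ and a
continuous $h:(\R^d)^K\to[-1,1]$ with $\E h(Z)=0$. The \emph{relative position}
of $y$ in its cube of level $j$ is $2^jy$ modulo $1$, a point of $[0,1)^d$.

\begin{lem}\label{good}
There are open sets $O_s\subset((0,1)^d)^s$ and $c>0$, with
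$|O_s|\ge1-e^{-cs}$ for large $s$, that have the following property. If a
dyadic cube $Q$ contains exactly $s$ sample points, and their relative
positions, listed in order of time, form a point of $O_s$, then
$$\Big|\sum_{i:Y_i\in Q}h(Z_i)\Big|\le\eps s .$$
\end{lem}

We call such a cube \emph{good} for the sample.

\medskip
\pf Let $x=(x_1,\ldots,x_s)$ with $s>K$, and let $Z_i(x)$ be computed from this
configuration. Call $x_i$ \emph{inner} if its $K$th nearest neighbour is closer
to it than the boundary of the unit cube. Put
$$W(x)=\Big|\sum_{x_i\ {\rm inner}}h(Z_i(x))\Big|+\#\{i:x_i\mbox{ is not inner}\}.$$
Outside a closed null set there are no ties among the distances involved, and
$W$ is continuous. Let $O_s$ consist of the $x$ outside this set with
$W(x)<\eps s$, and let $O_s$ be empty for $s\le K$. Points outside the cube do
not affect the $K$ nearest neighbours of an inner point, and $Z_i$ is invariant
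under translation and scaling. This gives the stated property.

Now let the $x_i$ be independent and uniform. Conditioning on $x_1$ and using
the i.i.d.\ Poisson limit, we find that $x_1$ is inner with probability tending
to one and that $\E h(Z_1(x))\to0$. In the absence of ties, a point is among
the $K$ nearest neighbours of at most $c_dK$ other points (Stone, 1977). So
resampling one $x_i$ changes the sum and the count in $W$ by a bounded amount.
The sum therefore has mean $o(s)$ and variance $O(s)$, whence $\E W=o(s)$. The
Azuma--Hoeffding inequality now gives $\PP(W\ge\eps s)\le e^{-cs}$ for large
$s$. \eop

Choose a finite union $U$ of cubes of level $0$ with $F(U)>1-\eps$. Write
$\PP'=\PP(\,\cdot\,|Y_0\in U)$ and $\kappa=|U|/F(U)$. Let
$$\cdots<t_{j,-1}<t_{j,0}=0<t_{j,1}<\cdots$$
be the times at which the sequence visits $Q_j(Y_0)$. They exist by Poincar\'e
recurrence. Put $T_j^\pm(l)=|t_{j,\pm l}|$, which is non-decreasing in $j$ and
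in $l$. Let $X_{j,l}$ be the relative position in $Q_j(Y_0)$ of the visit at
time $t_{j,l}$.

For each cube $Q$ of positive mass, the first-return map to $\{Y_0\in Q\}$
preserves $\PP(\,\cdot\,|Y_0\in Q)$, and the mean return time is at most
$1/F(Q)$ (Kac, 1947). Neither fact requires ergodicity. Summing over the
$|U|2^{dj}$ cubes of level $j$ in $U$, we see that
$(X_{j,l},\,t_{j,l+1}-t_{j,l})_{l\in\mathbb Z}$ is stationary under $\PP'$, and
\begin{equation}\label{kac}
\E'T_j^\pm(l)\le\kappa\,l\,2^{dj}.
\end{equation}

\begin{lem}\label{visits}
Let $F$ have a density, let $O\subset((0,1)^d)^{2M+1}$ be open, and put
$$e_j=\big(|O|-\PP'\{(X_{j,-M},\ldots,X_{j,M})\in O\}\big)^+ .$$
Under {\rm(A)}, $e_j\to0$. Under {\rm(B)}, $J^{-1}\sum_{j<J}e_j\to0$.
\end{lem}

\pf Fix $D$ and put $a_l=Q_D(X_{j,l})$. Let $a^*$ be uniform on the $2^{dD}$
possible values and independent of everything else. By the definition of
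$\Delta_j(D)$, replacing $a_0$ by $a^*$ changes the joint law of $a_0$,
$Q_j(Y_0)$ and the variables generating $\mathcal P_{j+D}$ by at most
$\Delta_j(D)$ in total variation. Under $\PP'$ the change is at most
$\Delta_j(D)/F(U)$.

On the event $\{T_j^-(2M)\le2^{d(j+D)}\}$, the vector
$(a_{-2M},\ldots,a_{-1})$ is determined by $Q_j(Y_0)$ and $\mathcal P_{j+D}$.
By (\ref{kac}), this event fails with $\PP'$-probability at most
$2M\kappa2^{-dD}$. Hence replacing $a_0$ by $a^*$ changes the $\PP'$-law of
$(a_{-2M},\ldots,a_0)$ by at most
$$\eta_j=\Delta_j(D)/F(U)+4M\kappa2^{-dD}.$$
By stationarity we may replace $a_M,a_{M-1},\ldots,a_{-M}$ in turn by
independent uniform variables, at a cost of at most $\eta_j$ each. If $O^D$ is
the union of the dyadic boxes of side $2^{-D}$ contained in $O$, it follows that
$$e_j\le|O\setminus O^D|+(2M+1)\eta_j .$$
Apply Lemma~\ref{flat}, and then let $D\to\infty$. \eop

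\noindent{\bf Proof of Theorem~\ref{sample}:} We estimate
$\E|\Sigma_n|$, where $\Sigma_n=n^{-1}\sum_{i=1}^nh(Z_i)$.

\smallskip
\emph{Step 1: typical levels.} Fix an integer $C\ge2/\eps$ and a large integer
$L$. Put $q=dC-1$ and $M=2^{q+2}L$. Let $O$ be the interior of the set of
$(x_{-M},\ldots,x_M)$ with the following two properties.
\begin{itemize}
\item[(a)] $(x_{-v},\ldots,x_w)\in O_{v+w+1}$ whenever $0\le v,w\le M$ and
$v+w\ge L$.
\item[(b)] For each sign, $Q_C(x_0)$ contains fewer than $L$ of the points
$x_{\pm1},\ldots,x_{\pm M/4}$, and at least $L$ of the points
$x_{\pm1},\ldots,x_{\pm M}$.
\end{itemize}
For uniform points the counts in (b) are binomial with means $L/2$ and $2L$.
Together with Lemma~\ref{good} and a union bound, this shows that
$\beta_L:=1-|O|$ tends to zero exponentially fast in $L$.

From now on $j$ runs through the multiples of $C$. Let $E_j$ be the event that
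$(X_{j,l})_{|l|\le M}\in O$. Then $\PP'(E_j^c)\le\beta_L+e_j$. On $E_j$,
property (b) gives
\begin{equation}\label{sand}
T_j^\pm(2^qL)<T_{j+C}^\pm(L)\le T_j^\pm(M).
\end{equation}
Define the random sets
$$\T^\pm=\bigcup_{j:\ E_j\ {\rm occurs}}\big[T_j^\pm(L),\,T_{j+C}^\pm(L)\big),$$
and for integers $a\ge0$ put $\rho(a)=\PP'(a\notin\T^-)+\PP'(a\notin\T^+)$.

\smallskip
\emph{Step 2: covering by good cubes.} Let $a\in\T^-$ and $b\in\T^+$ be
integers, and let $j$ be the larger of the two levels whose intervals contain
them. Then $E_j$ occurs, and by monotonicity $T_{j+C}^-(L)>a$ and
$T_{j+C}^+(L)>b$. Let $v$ and $w$ count the visits to $Q_j(Y_0)$ during
$[-a,-1]$ and $[1,b]$. By (\ref{sand}) both are less than $M$, and by the
choice of $j$ one of them is at least $L$. Property (a) shows that $Q_j(Y_0)$
is good for the sample $Y_{-a},\ldots,Y_b$.

By stationarity, the probability that $Y_i$ lies in no cube that is good for
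$Y_1,\ldots,Y_n$ is therefore at most
$$\eps+\PP'(i-1\notin\T^-)+\PP'(n-i\notin\T^+).$$
The maximal good cubes are disjoint, and together they contribute at most
$\eps$ to $|\Sigma_n|$. Hence
\begin{equation}\label{cover}
\E|\Sigma_n|\le2\eps+\frac1n\sum_{a=0}^{n-1}\rho(a).
\end{equation}

\emph{Step 3: from levels to sample sizes under {\rm(B)}.} We show that the
typical levels use up nearly all of the logarithmic time allowed by
(\ref{kac}). Put
$$\Theta_j=\sum_\pm\sum_{s=0}^{q-1}
\min\Big\{2,\ \log_2\frac{T_j^\pm(2^{s+1}L)}{T_j^\pm(2^sL)}\Big\}\in[0,4q].$$
For given $l$ let $x=T_j^-(l)$ and $y=T_j^+(l)$. Since the gaps between visits
are stationary, $T_j^+(2l)/T_j^+(l)$ has the law of $(x+y)/x$, and
$T_j^-(2l)/T_j^-(l)$ has the law of $(x+y)/y$. As $(x+y)^2\ge4xy$,
$$\min\Big\{2,\log_2\frac{x+y}x\Big\}+\min\Big\{2,\log_2\frac{x+y}y\Big\}\ge2 .$$
Thus $\E'\Theta_j\ge2q$. By the first inequality in (\ref{sand}),
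\begin{equation}\label{gain}
\E'\Big[\ind_{E_j}\sum_\pm\log_2\frac{T_{j+C}^\pm(L)}{T_j^\pm(L)}\Big]
\ge\E'[\ind_{E_j}\Theta_j]\ge2q-4q(\beta_L+e_j).
\end{equation}

Let $J=kC$ and $N=2^{dJ}$. Measure subsets of $[1,\infty)$ by $dt/(t\log2)$, so
that $[1,N)$ has measure $(q+1)k$. For each sign, the intervals of $\T^\pm$
with $j<J$ are disjoint and lie in $[1,T_J^\pm(L))$. Their part beyond $N$ has
measure at most $\log_2^+(T_J^\pm(L)/N)$, which has mean at most $\kappa L$ by
(\ref{kac}). The intervals have integer endpoints. Summing (\ref{gain}) over
the $k$ levels $j<J$ and taking complements in $[1,N)$, we obtain
$$\sum_{a=1}^{N-1}\rho(a)\log_2(1+1/a)\le
2k+4q\sum_{j<J}(\beta_L+e_j)+2\kappa L .$$
Divide by $\log_2N=(q+1)k$ and use Lemma~\ref{visits}. The logarithms of
consecutive values of $N$ have ratio tending to one, and $2/(q+1)\le\eps$. So,
with $N$ now running through all integers,
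$$\limsup_{N\to\infty}\frac1{\log N}\sum_{a=1}^N\frac{\rho(a)}a\le\eps+4\beta_L .$$
Since $\sum_{n>a}n^{-2}\le1/a$, (\ref{cover}) shows that the upper logarithmic
mean of $\E|\Sigma_n|$ is at most $3\eps+4\beta_L$. Letting $L\to\infty$ and
then $\eps\to0$, we conclude that this mean is zero.

\smallskip
\emph{Step 4: all sample sizes under {\rm(A)}.} For large $a$, let $j_1$ be the
largest multiple of $C$ with $2^{dj_1}\le a/L^2$, and $j_2$ the smallest with
$2^{dj_2}\ge aL$. At most $3\log_2L+2$ multiples of $C$ lie in $[j_1,j_2)$. If
$E_j$ occurs for all of them and $T_{j_1}^\pm(L)\le a<T_{j_2}^\pm(1)$, then
$a\in\T^\pm$.

By (\ref{kac}), $\PP'(T_{j_1}^\pm(L)>a)\le\kappa/L$. The event
$T_{j_2}^-(1)\le a$ requires $Y_0$ to fall in an $\F_{-1}$-measurable set of
volume at most $1/L$. With $p=gf$, its $\PP$-probability is at most
$$\theta_L=L^{-1/2}+\E\int p\,\ind\{p>L^{1/2}\},$$
and $\theta_L\to0$. Under $\PP'$, the variables $T_{j_2}^+(1)$ and
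$T_{j_2}^-(1)$ have the same law. Lemma~\ref{visits} now yields
$$\limsup_{a\to\infty}\rho(a)\le
2\big(\kappa/L+\theta_L/F(U)+(3\log_2L+2)\beta_L\big).$$
The right side tends to zero as $L\to\infty$. By (\ref{cover}),
$\E|\Sigma_n|\to0$.

\smallskip
\emph{Step 5: conclusion.} For each $K$ take a countable
convergence-determining family of functions $h$. Under (B), Step 3 provides one
set $\mathcal S$ of logarithmic density one along which $\E|\Sigma_n|\to0$ for
all of them. Under (A), we may take $\mathcal S$ to be all positive integers.
Along $\mathcal S$, for every $K$, the empirical law of $Z_1,\ldots,Z_n$
converges weakly, in probability, to the law of $Z$. The $K$ nearest points
determine a point measure inside the ball whose radius is the norm of the
$K$th, and for $\widehat N$ this radius tends to infinity with $K$. This proves
the first assertion. Given the data, the $\widehat N^{(n)}_{\tau_r}$ are
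independent draws from the empirical law, so the second assertion follows. \eop

\subsection{Sharpness of the growth conditions}

\begin{thm}\label{sharp}
Let $(\psi_k)$ be positive, non-decreasing and unbounded, and let $\eps>0$. In
each of the cases
\begin{itemize}
\item[{\rm(i)}] $I_k\le\psi_k$ for all $k$, and $\mathcal E$ is infinite,
\item[{\rm(ii)}] $\limsup_kI_k/\log k\le\eps$, and $\mathcal E$ has positive
logarithmic density,
\end{itemize}
there are a stationary sequence and a set $\mathcal E$ of integers that meet
the stated requirements and have the following properties. The sequence is a
shift-equivariant function of an i.i.d.\ sequence, hence ergodic. It has
uniform marginals on $[0,1]$ and satisfies {\rm(H)} along all integers. Along
no infinite subset of $\mathcal E$ does $\widehat N^{(n)}_{\tau_1}$ converge to
$\widehat N$, nor does $N_u^{(n)}$, for any $u\in(0,1)$, converge to the unit
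Poisson process.
\end{thm}

\pf Let $0=\ell_0<\ell_1<\cdots$ be integers with $\ell_r-\ell_{r-1}\ge25$. For
each $r\ge1$, declare each time to be an \emph{$r$-marker} with probability
$2^{-\ell_r}$. Attach to each $r$-marker a table that assigns a uniform
seven-bit word to every dyadic interval of level $\ell_r$. All these choices
are independent.

Generate the binary digits of $Y_i$ from left to right. The digits in positions
$\ell_r+1,\ldots,\ell_r+7$, for $r\ge1$, are read from the table of the last
$r$-marker at or before time $i$, at the interval specified by the first
$\ell_r$ digits of $Y_i$. All other digits are fresh fair bits. The digits of
each $Y_i$ are independent and fair, so $Y_i$ is uniform.

\smallskip
\emph{Information.} Bound $I_k$ by the information between $Y_0$ and the family
consisting of $Y_{-1},\ldots,Y_{-k}$ and all marker times, and apply the chain
rule to the digits of $Y_0$. Fresh bits contribute nothing. The $r$th word is
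conditionally uniform unless one of $Y_{-1},\ldots,Y_{-k}$ shares its first
$\ell_r$ digits with $Y_0$, since otherwise none of them reads the table entry
in question. At least $\ell_r-7r$ of those digits are fresh. Therefore
\begin{equation}\label{info}
I_k\le7\log2\,\sum_{r\ge1}\min\{1,\,k2^{7r-\ell_r}\}.
\end{equation}
For (i), choose $\ell_r$ so large that the $r$th term on the right, with its
constant, is at most $2^{-r}\psi_k$ for all $k$. For (ii), take $\ell_r=br$
with $b$ large; then $\limsup I_k/\log k\le7/(b-7)\le\eps$. Let $\mathcal E$ be
the set of integers in $\bigcup_r[2^{\ell_r}/40,\,2^{\ell_r}/20]$. In case (ii)
it has logarithmic density $1/b$.

\smallskip
\emph{Pairs and triples.} Put
$\Pi_r(t)=\prod_{1\le s<r}(1+2^{15}e^{-t2^{-\ell_s}})$. Expanding the product
according to its first non-constant factor gives
\begin{equation}\label{sumPi}
\sum_{t\ge1}(\Pi_r(t)-1)\le\sum_{1\le s<r}2^{16(r-s)}2^{\ell_s}
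\le2^{17+\ell_{r-1}}.
\end{equation}
Consider two or three distinct times with smallest gap $t$. Independently for
different $s$, the probability that two of them use the same $s$th table is at
most $2e^{-t2^{-\ell_s}}$. Such sharing multiplies the probability of
prescribed words by at most $2^{14}$. Hence, for an interval $Q$ of level
$l\in(\ell_{r-1},\ell_r]$,
\begin{equation}\label{pair}
4^{-l}\le\PP(Y_i\in Q,\,Y_{i+t}\in Q)\le4^{-l}\Pi_r(t).
\end{equation}
The lower bound holds because sharing can only favour equal words. In the same
way, three observations with smallest time gap $t$ lie in three prescribed
intervals of level $\ell_r$ with probability at most $8^{-\ell_r}\Pi_r(t)$.

By (\ref{sumPi}) and (\ref{pair}), the number of sample points in an interval
of level $l$ has variance at most $2^{19}n2^{-l}$. Thus
$\E\|\widehat f_{n,D}-f\|_1\le2^{(19-D)/2}$ for large $n$, and (H) holds.

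\smallskip
\emph{Close pairs.} Let $n=\lambda2^{\ell_r}$ with $1/40\le\lambda\le1/20$. At
most $6n^2$ ordered triples of distinct times in $\{1,\ldots,n\}$ have a given
smallest gap. The sum of $\Pi_r$ over all such triples is therefore at most
$n^3+6n^22^{17+\ell_{r-1}}\le2n^3$.

Fix an interval $Q$ of level $\ell_r$. Consider the event that $Q$ contains
exactly two sample points and the adjacent intervals contain none. Its
indicator is at least the number of pairs in $Q$, minus the number of ways to
choose such a pair and a third point in $Q$ or an adjacent interval. So its
probability is at least
$$\binom n2 4^{-\ell_r}-3n^38^{-\ell_r}=\lambda^2/2-3\lambda^3-o(1).$$
Independently of this event, no $r$-marker falls in $\{1,\ldots,n\}$ with
probability at least $1-\lambda$. For large $r$, both events therefore occur
with probability at least $\lambda^2/4$. The two points are then within
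$2^{-\ell_r-7}$ of each other, and at distance at least $2^{-\ell_r}$ from all
the others.

Summing over $Q$, we find that $\widehat N^{(n)}_{\tau_1}$ has at most one
point in $(-128,128)$ with probability at least $\lambda/2\ge1/80$. For
$\widehat N$ this probability is $1/128$. Taking instead the interval $Q$ that
contains $u$, we find that $N_u^{(n)}$ has two points in $[-1/20,1/20]$ at
distance at most $2^{-7}/20$ with probability at least $1/6400$. For the unit
Poisson process this probability is at most $1/25600$. Both events are vaguely
closed, so the portmanteau theorem rules out convergence. \eop

\begin{remark}\label{exch}{\rm
Omit the markers and use one table for each $r$ at all times. The sequence is
then exchangeable, and (\ref{info}) is unchanged, so $I_k$ may grow as slowly
as we please. All observations lie in the compact set of numbers that have a
binary expansion consistent with the tables. A given point belongs to this set
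with probability zero. Hence no magnification about a fixed point has a
non-trivial limit, although Theorem~\ref{sample} applies. In particular, (H)
does not follow from (B).}
\end{remark}

\section{Applications}

\subsection{Local density estimation}

Let $D_k(u)$ be the distance from $u$ to its $k$th nearest sample point, where
$k\ge2$ is fixed. With $v_d$ the volume of the unit ball, put
$$\widetilde f_k(u)=\frac{k-1}{nv_dD_k(u)^d}.$$
For a unit Poisson process, the ball about the origin that reaches the $k$th
point has a Gamma$(k,1)$ volume. Theorem~\ref{fixedA} and the continuous
mapping theorem give the following.

\begin{cor}
Let the sequence be ergodic, satisfy {\rm(A)} and have marginal density $f$.
For distinct $u_1,\ldots,u_m$ in the set $\Gamma$ of Theorem~\ref{fixedA}, the
ratios $\widetilde f_k(u_r)/f(u_r)$ converge jointly in distribution to
$(k-1)/V_r$, where $V_1,\ldots,V_m$ are independent Gamma$(k,1)$ variables.
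\end{cor}

Confidence intervals based on inverse Gamma limits, as proposed by Dabrowski,
Ivanoff and Kulik for i.i.d.\ data, therefore need no correction at almost all
points for any ergodic sequence with a marginal density and bounded $I_k$.

\subsection{Ratios of nearest-neighbour distances}

Scale-free statistics are covered by Theorem~\ref{sample}.

\begin{cor}\label{ratio}
Let $F$ have a density and fix $k\ge2$. Consider the empirical law of the
vectors
$$\big((R_{i,1}/R_{i,k})^d,\ldots,(R_{i,k-1}/R_{i,k})^d\big),\qquad1\le i\le n .$$
It converges weakly, in probability, to the law of the order statistics of
$k-1$ independent uniform variables on $[0,1]$. The convergence is along all
integers under {\rm(A)}, and along a set of logarithmic density one under
{\rm(B)}.
\end{cor}

\pf These vectors are almost surely continuous functions of the point measure
under the law of $\widehat N$. Given the $k$th nearest point of a homogeneous
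Poisson process, the nearer points are independent and uniform in the
corresponding ball. \eop

The case $k=2$ is the limit law behind the dimension estimator of Facco {\it et
al.} (2017). The corollary can also be read in the other direction. Suppose
that a stationary sequence has a marginal density, and that its distance ratios
stay away from the Poisson prediction on a set of sample sizes of positive
logarithmic density. Then $\limsup_kI_k/\log k>0$.

\section*{References}

\begin{description}
\item Balan, R. and Louhichi, S. (2009). Convergence of point processes with
weakly dependent points. {\it J. Theoret. Probab.} {\bf 22}, 955--982.
\item Brown, T. C. (1983). Some Poisson approximations using compensators.
{\it Ann. Probab.} {\bf 11}, 726--744.
\item Dabrowski, A., Ivanoff, G. and Kulik, R. (2006). Poisson limits for
empirical point processes. arXiv:math/0605400.
\item Downarowicz, T. and Lacroix, Y. (2011). The law of series. {\it Ergodic
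Theory Dynam. Systems} {\bf 31}, 351--367.
\item Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for
dependent variables. {\it Ann. Probab.} {\bf 6}, 829--846.
\item Facco, E., d'Errico, M., Rodriguez, A. and Laio, A. (2017). Estimating
the intrinsic dimension of datasets by a minimal neighborhood information.
{\it Sci. Rep.} {\bf 7}, 12140.
\item Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under
dependent sampling. arXiv:2605.14343.
\item Geiger, B. C. and Koch, T. (2019). On the information dimension of
stochastic processes. {\it IEEE Trans. Inform. Theory} {\bf 65}, 6496--6518.
\item Gray, R. M. (2011). {\it Entropy and Information Theory}, 2nd ed.
Springer.
\item Gy\"orfi, L. (1981). Strong consistent density estimate from ergodic
sample. {\it J. Multivariate Anal.} {\bf 11}, 81--84.
\item Hochman, M. and Shmerkin, P. (2012). Local entropy averages and
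projections of fractal measures. {\it Ann. of Math.} {\bf 175}, 1001--1059.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic
processes. {\it Bull. Amer. Math. Soc.} {\bf 53}, 1002--1010.
\item Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes
and Related Properties of Random Sequences and Processes}. Springer.
\item Ornstein, D. S. and Weiss, B. (1993). Entropy and data compression
schemes. {\it IEEE Trans. Inform. Theory} {\bf 39}, 78--83.
\item P\`ene, F. and Saussol, B. (2020). Spatio-temporal Poisson processes for
visits to small sets. {\it Israel J. Math.} {\bf 240}, 625--665.
\item Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in
geometric probability. {\it Ann. Appl. Probab.} {\bf 13}, 277--303.
\item Reiss, R.-D. (1993). {\it A Course on Point Processes}. Springer.
\item Resnick, S. I. (1987). {\it Extreme Values, Regular Variation, and Point
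Processes}. Springer.
\item Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann.
Statist.} {\bf 5}, 595--620.
\item Tao, T. (2016). The logarithmically averaged Chowla and Elliott
conjectures for two-point correlations. {\it Forum Math. Pi} {\bf 4}, e8.
\item Zweim\"uller, R. (2022). Hitting times and positions in rare events.
{\it Ann. H. Lebesgue} {\bf 5}, 1361--1415.
\end{description}

\end{document}
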